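\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{notation}{Notation}
\newtheorem{case}{Case}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Finite-time output feedback control of asynchronously switched systems: A short proof with corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the three output feedback design theorems of Liu, Wu, Du and Fei for asynchronously switched systems are corrected and given one short proof, for their closed-loop model with continuous augmented state. First, the design inequality is evaluated at a single vector. Then, the growth of a single nonnegative function is estimated. Once two misprints in the hypotheses are repaired, these two steps give their finite-time $H_\infty$ theorem in full, with a smaller gain. Their stability and boundedness theorems for nonzero initial states are false as stated. The claimed bounds are proved at the terminal time, and on the whole interval under one additional scalar inequality. Finally, an explicit example shows that none of the three corrections can simply be omitted.

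\medskip\noindent
\emph{Keywords:} Finite-time control, Bumpless transfer control, Asynchronously switched systems, Dynamic output feedback control
\end{abstract}

\section{Introduction}

A switched system moves among finitely many subsystems, and its behavior depends on how often it does so. The average dwell time (ADT) of Hespanha and Morse \cite{HM} is the usual measure of this frequency. When the controller learns the active mode with a delay, the Lyapunov function may grow for a while after each switch. In \cite{ZG}, this asynchronous situation is treated by the ADT method, and in \cite{YZDB}, a non-weighted $L_2$ gain is obtained with a time-varying Lyapunov function.

Transient behavior raises two further questions. The first is how to avoid jumps of the control signal, which is the purpose of bumpless transfer \cite{HKH}. The second is how to keep the state within a given bound on a given interval, which is called finite-time boundedness \cite{AAD}. The latter is studied for switched systems in \cite{DLL}, and under asynchronous switching in \cite{WXWYX}.

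Liu, Wu, Du and Fei \cite{LWDF} address both questions with a filtered dynamic output feedback. Their design result has three forms: finite-time stability (Theorem 1), finite-time boundedness (Theorem 2), and boundedness with $H_\infty$ performance (Theorem 3). Their proof, the only one we know, applies a matrix decoupling lemma twice to each design inequality. It then iterates over the switching intervals, separately for each theorem, and finally removes the weights from an integral inequality. However, these steps can be avoided, and the printed statements need correction. The contributions of this paper are as follows.

\begin{enumerate}
\item The matrix argument is reduced to one substitution, and the three iterations are replaced by one growth estimate. No external lemma is used.
\item Theorem 3 of \cite{LWDF} is proved in full and with a smaller gain, after two misprints are repaired: the sign of an exponent, and missing tildes that matter only when the weight $Q$ is not the identity.
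\item Theorems 1 and 2 of \cite{LWDF} cannot be proved as stated, because they fail even for $Q=I$. With the tildes restored, their bounds are proved at the terminal time. They are proved on the whole interval under one more scalar inequality, which is automatic in an explicit parameter range.
\end{enumerate}

The devices used are classical. Evaluating a matrix inequality where its slack terms vanish is the easy direction of Finsler's lemma, as used in \cite{OS}; for slack terms of the present kind see \cite{CPZ}. Adding the supplied energy to a storage function comes from dissipativity theory \cite{W}, and counting jumps and mismatched time follows \cite{HM,ZG}. The model and the design inequalities are those of \cite{LWDF}. What is added here is the choice of the vector and of the function, together with the corrections.

Section \ref{problem} fixes the model. Section \ref{result} proves the growth estimate. Section \ref{optimization} carries out the substitution and states the theorems, which are deduced in the appendices. Section \ref{example} gives the counterexamples, and Section \ref{conclusions} concludes.

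\begin{notation}
The Euclidean norm is $|\cdot|$, $\col$ stacks vectors, and $\He M=M+M^T$. A block determined by symmetry is written $*$. Equation numbers of \cite{LWDF} refer to its arXiv version.
\end{notation}

\section{Problem Formulation and Preliminaries}\label{problem}

Let $i=\sigma(t)$ be the plant mode and $j=\hat\sigma(t)$ the controller mode, both in a finite set $\mathcal S$. The plant, the controller and the filter are
\begin{align*}
\dot x&=A_ix+B_ix_f+D_i\omega, & y&=C_ix+E_i\omega,\\
\dot x_c&=A_{cj}x_c+B_{cj}y, & u&=C_{cj}x_c+D_{cj}y, & \dot x_f&=K_f(u-x_f).
\end{align*}
Put $z=\col(x,\,x_c,\,x_f-D_{cj}C_ix-C_{cj}x_c)$, $\bar C_i=[\,C_i\ \ 0\ \ 0\,]$ and
\begin{gather*}
\tilde A_i=\begin{bmatrix}A_i&0&B_i\\0&0&0\\0&0&-K_f\end{bmatrix},\quad
\tilde B_i=\begin{bmatrix}0&B_i\\I&0\\0&0\end{bmatrix},\quad
\tilde K_f=\begin{bmatrix}0&0\\I&0\\0&K_f\end{bmatrix},\quad
\tilde I=\begin{bmatrix}0&0\\0&0\\0&-I\end{bmatrix},\\
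\tilde C_i=\begin{bmatrix}0&I&0\\C_i&0&0\end{bmatrix},\quad
\tilde D_i=\begin{bmatrix}D_i\\0\\0\end{bmatrix},\quad
\tilde E_i=\begin{bmatrix}0\\E_i\end{bmatrix},\quad
K_{cj}=\begin{bmatrix}A_{cj}&B_{cj}\\C_{cj}&D_{cj}\end{bmatrix}.
\end{gather*}
The closed-loop system of \cite[(3), (29)]{LWDF}, with disturbance $\omega\in L_2$, is
\begin{equation}\label{loop}
\begin{aligned}
\dot z&=(I+\tilde IK_{cj}\tilde C_i)\bigl[(\tilde A_i+\tilde B_iK_{cj}\tilde C_i)z+(\tilde D_i+\tilde K_fK_{cj}\tilde E_i)\omega\bigr],\\
y&=\bar C_iz+E_i\omega .
\end{aligned}
\end{equation}
As in \cite{LWDF}, all results concern the continuous solutions of \eqref{loop}. In the physical interconnection, the last component of $z$ may jump when a mode changes. Such jumps are modelled neither there nor here.

The controller starts in the mode $\sigma(0)$ and follows each switch of $\sigma$ with a delay of at most $\tau_d$. The values of the two signals at their jumps do not affect $z$, so we take both left-continuous. Let $N_\sigma(s,t)<\infty$ be the number of switches of $\sigma$ in $(s,t)$, and let $N(t)=N_\sigma(0,t)$. Then
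\begin{equation}\label{count}
\text{in $(0,t)$, $\hat\sigma$ jumps at most $N(t)$ times, and $\hat\sigma\ne\sigma$ for a total time at most $\tau_dN(t)$.}
\end{equation}

\begin{definition}[See \cite{HM}]
The signal $\sigma$ has ADT $\tau_a>0$, with chatter bound $N_0$, if $N_\sigma(s,t)\le N_0+(t-s)/\tau_a$ whenever $0\le s\le t$.
\end{definition}

\begin{definition}[See \cite{AAD,LWDF}]
Let $c_2>c_1\ge0$, $T>0$, $d>0$ and $Q>0$. A solution of \eqref{loop} is \emph{admissible} if $z(0)^TQz(0)\le c_1$ and $\int_0^T|\omega|^2\le d$. The system is \emph{finite-time bounded} with respect to $(c_1,c_2,T,d,Q,\sigma)$ if every admissible solution satisfies $z(t)^TQz(t)<c_2$ on $[0,T]$. It is \emph{finite-time stable} with respect to $(c_1,c_2,T,Q,\sigma)$ if this holds for the admissible solutions with $\omega=0$.
\end{definition}

Allowing equality in the initial bound strengthens both properties slightly and gives a meaning to $c_1=0$.

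\begin{definition}[See \cite{LWDF}]
The system has \emph{finite-time $H_\infty$ performance} $\gamma_s$ if $z(0)=0$ implies $\int_0^T|y|^2\le\gamma_s^2\int_0^T|\omega|^2$.
\end{definition}

Throughout, $\alpha,\beta,\gamma,\varepsilon,\rho>0$ and $\mu>1$ are given constants, and
\[
\kappa_{ij}=\begin{cases}-\alpha,&i=j,\\ \beta,&i\ne j,\end{cases}
\qquad \theta_a=\ln\mu+(a+\beta)\tau_d,\qquad \theta=\theta_\alpha .
\]

\section{Finite-time stability and boundedness analysis}\label{result}

In this section, the state and the output are estimated together. The idea is to add to the Lyapunov function the output energy already produced and the disturbance energy still to come. The sum obeys a homogeneous differential inequality, so no integrals have to be carried across the switching instants.

\begin{lemma}\label{growth}
Let $V\ge0$ be left-continuous on $[0,T]$ and absolutely continuous between the jumps of $\hat\sigma$, with $V(s^+)\le\mu V(s)$ at these jumps. Suppose that, for some $v\in L_2[0,T]$,
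\begin{equation}\label{diss}
\dot V\le\kappa_{\sigma\hat\sigma}V-|v|^2+\gamma^2|\omega|^2\quad\text{almost everywhere.}
\end{equation}
Then, for $0\le a\le\alpha$ and $0\le t\le T$,
\begin{equation}\label{main}
e^{at}V(t)+\int_0^te^{a\tau}|v|^2d\tau\le e^{\theta_aN(t)}\Bigl(V(0)+\gamma^2\int_0^te^{a\tau}|\omega|^2d\tau\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $0\le s\le t$, let
\[
U(s)=e^{as}V(s)+\int_0^se^{a\tau}|v|^2d\tau+\gamma^2\int_s^te^{a\tau}|\omega|^2d\tau .
\]
Then $0\le e^{as}V\le U$, and \eqref{diss} gives $\dot U\le(a+\kappa_{\sigma\hat\sigma})e^{as}V$. Hence $\dot U\le0$ while $\hat\sigma=\sigma$, and $\dot U\le(a+\beta)U$ otherwise. Each jump multiplies $U$ by at most $\mu$. By \eqref{count}, $U(t)\le\mu^{N(t)}e^{(a+\beta)\tau_dN(t)}U(0)$, which is \eqref{main}.
\end{proof}

\section{Parameter optimization}\label{optimization}

In this section, the design inequalities of \cite{LWDF} are shown to imply \eqref{diss}. Their block sizes require $u$ and $y$ to have the same dimension. The unknowns are $P_j>0$, $R_{cj}$ and $S_{cj}$, with $R_{cj}$ invertible, and in all that follows
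\[
\tilde P_j=Q^{1/2}P_jQ^{1/2},\qquad K_{cj}=R_{cj}^{-1}S_{cj}.
\]
For a fixed pair $(i,j)$, drop the plant index $i$ and write $\tilde P,R,S,K,\kappa$ for $\tilde P_j,R_{cj},S_{cj},K_{cj},\kappa_{ij}$. Abbreviate
\begin{align*}
L_1&=S\tilde C\tilde A+\tilde C\tilde BS\tilde C, & L_3&=S\tilde C\tilde B-\tilde C\tilde BR,\\
L_2&=S\tilde C\tilde D+\tilde C\tilde K_fS\tilde E, & L_4&=S\tilde C\tilde K_f-\tilde C\tilde K_fR,
\end{align*}
and let
\[
\Psi_{ij}=\begin{bmatrix}
M_1&M_2&M_3&M_4&M_5&M_6&\tilde IL_4\\
*&E^TE-\gamma^2I&\varepsilon L_2^T&0&\varepsilon\tilde E^TS^T&0&\rho\tilde E^TS^T\\
*&*&-\varepsilon\He R&0&0&\varepsilon L_3&\varepsilon L_4\\
*&*&*&-\varepsilon\He R&0&0&0\\
*&*&*&*&-\varepsilon\He R&0&0\\
*&*&*&*&*&-\rho\He R&0\\
*&*&*&*&*&*&-\rho\He R
\end{bmatrix},
\]
where
\begin{align*}
M_1&=\He(\tilde P\tilde A+\tilde BS\tilde C+\tilde IL_1)-\kappa\tilde P+\bar C^T\bar C,
& M_4&=\tilde P\tilde B-\tilde BR+\varepsilon\tilde C^TS^T,\\
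M_2&=\tilde P\tilde D+\tilde K_fS\tilde E+\tilde IL_2+\bar C^TE,
& M_5&=\tilde P\tilde K_f-\tilde K_fR,\\
M_3&=\tilde P\tilde I-\tilde IR+\varepsilon L_1^T,
& M_6&=\tilde IL_3+\rho\tilde C^TS^T.
\end{align*}
Let $\Phi_{ij}$ be obtained from $\Psi_{ij}$ by deleting the block rows and columns $2,5,7$ and the term $\bar C^T\bar C$.

These are the matrices (34), (35) and (30), (31) of \cite{LWDF}, where $\Psi_{ii}$, $\Phi_{ii}$ and $\bar C_i$ are written $\Psi_i$, $\Phi_i$ and $C_i$. One misprint has been repaired: in $M_3,M_4,M_5$, the matrix $P$ is printed there in place of $\tilde P$. The two versions agree for $Q=I$, and Case \ref{tilde} below shows that the printed one fails for general $Q$.

\begin{lemma}\label{subst}
Let $z$ solve \eqref{loop}, let $V=z^T\tilde P_{\hat\sigma}z$, and suppose that $P_i\le\mu P_j$ for all $i,j$. If all $\Psi_{ij}\le0$, the hypotheses of Lemma \ref{growth} hold with $v=y$. If all $\Phi_{ij}\le0$ and $\omega=0$, they hold with $v=0$.
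\end{lemma}

\begin{proof}
Since $z$ is absolutely continuous and $\tilde P_i\le\mu\tilde P_j$, only \eqref{diss} needs proof. Put
\[
p=K\tilde Cz,\qquad q=K\tilde E\omega,\qquad f=\tilde Az+\tilde D\omega+\tilde Bp+\tilde K_fq,\qquad r=K\tilde Cf,
\]
so that \eqref{loop} reads $\dot z=f+\tilde Ir$. Because $RK=S$, the following three vectors are zero:
\begin{gather*}
e_p=S\tilde Cz-Rp,\qquad e_q=S\tilde E\omega-Rq,\\
e_r=L_1z+L_2\omega+L_3p+L_4q-Rr=(S\tilde Cf-Rr)+\tilde C\tilde Be_p+\tilde C\tilde K_fe_q .
\end{gather*}
Take $\xi=\col(z,\omega,r,p,q,p,q)$. Multiplying out the blocks gives
\begin{align*}
\xi^T\Psi_{ij}\xi={}&2z^T\tilde P(f+\tilde Ir)-\kappa z^T\tilde Pz+|\bar Cz+E\omega|^2-\gamma^2|\omega|^2\\
&+2z^T(\tilde Ie_r+\tilde Be_p+\tilde K_fe_q)+2\varepsilon r^Te_r+2(\varepsilon+\rho)(p^Te_p+q^Te_q).
\end{align*}
The second line vanishes and the first is $\dot V-\kappa V+|y|^2-\gamma^2|\omega|^2$, so $\Psi_{ij}\le0$ gives \eqref{diss}. If $\omega=0$, the blocks $2,5,7$ of $\xi$ vanish, and deleting $\bar C^T\bar C$ deletes $|y|^2$. This proves the claim for $\Phi_{ij}$.
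\end{proof}

Let $\lambda_1=\min_{0\le t\le T}\lambda_{\min}(P_{\sigma(t)})$ and $\lambda_2=\lambda_{\max}(P_{\sigma(0)})$. Since $\hat\sigma$ takes only present or past values of $\sigma$,
\begin{equation}\label{eig}
\lambda_1z(t)^TQz(t)\le V(t),\qquad V(0)\le\lambda_2z(0)^TQz(0).
\end{equation}
In each theorem, $\sigma$ has ADT $\tau_a$ with chatter bound $N_0$, and the scalar conditions of \cite{LWDF} take the form
\begin{equation}\label{adt}
be^{\theta N_0}<\lambda_1c_2,\qquad
\tau_a>\tau_a^*=\frac{T\theta}{\ln(\lambda_1c_2)-\ln b-\theta N_0}
\end{equation}
for a suitable $b>0$. Together they say exactly that
\begin{equation}\label{adt2}
be^{\theta(N_0+T/\tau_a)}<\lambda_1c_2 .
\end{equation}
The theorems are numbered as in \cite{LWDF}. The first concerns the undisturbed system.

\begin{thm}\label{thm1}
Consider \eqref{loop} with $\omega=0$. Suppose that $\Phi_{ij}\le0$ and $P_i\le\mu P_j$ for all $i,j\in\mathcal S$, and that \eqref{adt} holds with $b=\lambda_2c_1e^{-\alpha T}$. Then every admissible solution satisfies $z(T)^TQz(T)<c_2$. If in addition
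\begin{equation}\label{extra1}
\lambda_2c_1e^{\theta N_0}<\lambda_1c_2,
\end{equation}
the system is finite-time stable with respect to $(c_1,c_2,T,Q,\sigma)$.
\end{thm}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The second allows a disturbance of bounded energy.

\begin{thm}\label{thm2}
Consider \eqref{loop}. Suppose that $\Psi_{ij}\le0$ and $P_i\le\mu P_j$ for all $i,j\in\mathcal S$, and that \eqref{adt} holds with $b=\lambda_2c_1e^{-\alpha T}+\gamma^2d$. Then every admissible solution satisfies $z(T)^TQz(T)<c_2$. If in addition
\begin{equation}\label{extra2}
(\lambda_2c_1+\gamma^2d)e^{\theta N_0}<\lambda_1c_2,
\end{equation}
the system is finite-time bounded with respect to $(c_1,c_2,T,d,Q,\sigma)$.
\end{thm}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Conditions \eqref{extra1} and \eqref{extra2} are absent from \cite{LWDF}, and Case \ref{overshoot} shows that they cannot be dropped. Each is automatic when $\tau_a^*<\theta/\alpha$, since this inequality means $be^{\alpha T}e^{\theta N_0}<\lambda_1c_2$. The gap in \cite[(9), (23)]{LWDF} is the replacement of $t$ by $T$ in $e^{(\theta/\tau_a-\alpha)t}$. That step is valid only if $\tau_a\le\theta/\alpha$, and then $\tau_a^*<\theta/\alpha$. Thus the added conditions cost nothing in the range where the original step applies.

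The third theorem gives the $H_\infty$ performance and needs no added condition of this kind.

\begin{thm}\label{thm3}
Consider \eqref{loop}. Suppose that $\Psi_{ij}\le0$ and $P_i\le\mu P_j$ for all $i,j\in\mathcal S$.
\begin{enumerate}
\item[(a)] If \eqref{adt} holds with $b=\gamma^2d$, the system is finite-time bounded with respect to $(0,c_2,T,d,Q,\sigma)$.
\item[(b)] The system has finite-time $H_\infty$ performance $\gamma(\mu e^{\beta\tau_d})^{N(T)/2}$. If $\tau_a\ge\theta/\alpha$, this number is at most $\gamma_s=\gamma e^{(\theta N_0+\alpha T)/2}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

Taking $\tau_a>\max\{\tau_a^*,\theta/\alpha\}$ gives Theorem 3 of \cite{LWDF}, with the second misprint repaired. Condition (41) there is printed as $\gamma^2d<c_2\lambda_1e^{\theta N_0}$. The exponent should be $-\theta N_0$, as it is in (37) there; see Case \ref{sign}.

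\section{Illustrative Example}\label{example}

In this section, one system is used to justify the three corrections. The proofs of the theorems do not depend on it. Take two identical modes with a scalar controller state, and
\begin{gather*}
A=\begin{bmatrix}-3&24\\0&-3\end{bmatrix},\quad B=D=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}\tfrac18&0\end{bmatrix},\quad E=0,\quad K_f=1,\\
Q=I,\quad P=\diag(\tfrac1{64},1,1,1),\quad R=I,\quad S=K=\diag(-1,0),\\
\alpha=\beta=\tau_d=\tfrac12,\quad \mu=e^{1/2},\quad \varepsilon=\tfrac18,\quad \rho=1,\quad \gamma=2,\quad c_2=8,\quad T=\tau_a=20 .
\end{gather*}
Then $\theta=1$, $\lambda_1c_2=1/8$, $\lambda_2=1$ and $P<\mu P$. Let $\sigma$ be constant, so that it has every ADT. With $z=\col(x_1,x_2,x_c,\delta)$, system \eqref{loop} is
\[
\dot x_1=-3x_1+24x_2,\quad \dot x_2=-3x_2+\delta+\omega,\quad \dot x_c=-x_c,\quad \dot\delta=-\delta,\quad y=x_1/8 .
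\]

We first check the matrix inequalities. Here $L_1z=S\tilde Cz=\col(-x_c,0)$, $L_2=0$, $L_3=L_4=\diag(-2,0)$, and every product $\tilde IL_m$ is zero. Also $P\tilde B=\tilde B$, $P\tilde I=\tilde I$ and $P\tilde K_f=\tilde K_f$. For an arbitrary $\xi=\col(z,\omega,r,p,q,g,h)$ with $r,p,q,g,h\in\mathbb R^2$, it follows that
\begin{align*}
-\xi^T\Psi_{ii}\xi={}&\tfrac92y^2+\tfrac{11}2x_2^2+\tfrac32\delta^2+4\omega^2-2x_2(3y+\delta+\omega)\\
&+\tfrac32x_c^2+\tfrac14(|r|^2+|p|^2+|q|^2)+2(|g|^2+|h|^2)\\
&+\tfrac14x_c(r_1+p_1)+2x_cg_1+\tfrac12r_1(g_1+h_1)\\
={}&3(y-x_2)^2+(x_2-\delta)^2+(x_2-\omega)^2+\tfrac32y^2+\tfrac12x_2^2+\tfrac12\delta^2+3\omega^2\\
&+(x_c+g_1)^2+(g_1+\tfrac14r_1)^2+(h_1+\tfrac14r_1)^2+\tfrac18(x_c+r_1)^2+\tfrac18(x_c+p_1)^2\\
&+\tfrac14x_c^2+\tfrac18p_1^2+h_1^2+\tfrac14(r_2^2+p_2^2+|q|^2)+2(g_2^2+h_2^2).
\end{align*}
This sum of squares vanishes only at $\xi=0$. Hence $\Psi_{ij}\le\Psi_{ii}<0$, and therefore $\Phi_{ij}<0$, for all $i,j$.

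\begin{case}[The added conditions]\label{overshoot}
Let $c_1=2$, $N_0=1$ and $d=1/400$. Since $(2e^{-10}+0.01)e^2<1/8$, condition \eqref{adt2} holds for the values of $b$ in both Theorem \ref{thm1} and Theorem \ref{thm2}. All hypotheses of Theorems 1 and 2 of \cite{LWDF} are thus satisfied. Start from $z(0)=\col(0,1,0,0)$ with $\omega=0$. Then $|z(0)|^2<c_1$, but
\[
x_1(t)=24te^{-3t},\qquad x_1(1/3)^2=64/e^2>8=c_2 .
\]
The same holds for any disturbance that vanishes on $[0,1/3]$. Both theorems of \cite{LWDF} therefore fail.
\end{case}

\begin{case}[The sign]\label{sign}
Let $d=4$ and $N_0=5$. The printed condition \cite[(41)]{LWDF} reads $16<e^5/8$, which is true. The printed ADT threshold is the maximum of a negative number and $\theta/\alpha=2$, so $\tau_a=20$ exceeds it. However, $z(0)=0$ and $\omega=2$ on $[0,1]$, zero afterwards, give $x_1(1)=\frac{16}3(1-4e^{-3})>4$. Hence $|z(1)|^2>c_2$.
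\end{case}

\begin{case}[The tildes]\label{tilde}
Change the entry $B_c$ of $S=K$ to a positive number so small that $\Psi_{ii}<0$ still holds, and call this matrix $\Psi^0$. For $k\ge1$, now take
\[
Q=\diag(1,1,k,1),\quad \alpha=1/(2k),\quad \tau_a=20k,\quad N_0=1,\quad d=1/400 .
\]
Then $\tilde P\tilde A=P\tilde A$, $\tilde P\tilde D=P\tilde D$ and $-\kappa\tilde P\le P/2$. So the printed matrices, with $P$ in $M_3,M_4,M_5$, are at most $\Psi^0<0$. Since $\theta\le1$, we have $\tau_a>\theta/\alpha$, and \eqref{adt2} holds with $b=\gamma^2d$. The solution with $z(0)=0$ and $\omega=1/20$ on $[0,1]$, zero afterwards, does not depend on $k$. It has $x_c(1)>0$, because $\dot x_c=-x_c+B_cy$ and $y>0$ on $(0,1]$. For large $k$, we get $z(1)^TQz(1)\ge kx_c(1)^2>c_2$. Thus Theorem 3 of \cite{LWDF} fails without the tildes, even when the sign is corrected.
\end{case}

\section{Conclusions}\label{conclusions}

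This paper derives the finite-time design theorems of \cite{LWDF}, in corrected form, from one substitution and one growth estimate. After two misprints are repaired, the $H_\infty$ theorem holds with a smaller gain. For nonzero initial states, the original scalar conditions control the terminal time, and one further inequality controls the whole interval. That inequality is sufficient and cannot be dropped, but it is not claimed to be the weakest possible. Design inequalities that account for jumps of the augmented state are left for future work.

\appendix
\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{appA}
\begin{proof}
For Theorem \ref{thm1}, read $d=0$ below. By Lemma \ref{subst}, estimate \eqref{main} holds with $a=\alpha$. Drop the integral on its left, divide by $e^{\alpha t}$ and use \eqref{eig}. For every admissible solution,
\[
\lambda_1z(t)^TQz(t)\le F(t):=e^{\theta(N_0+t/\tau_a)}\bigl(\lambda_2c_1e^{-\alpha t}+\gamma^2d\bigr).
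\]
Condition \eqref{adt2} says that $F(T)<\lambda_1c_2$, which is the terminal bound. Condition \eqref{extra1} or \eqref{extra2} says that $F(0)<\lambda_1c_2$. As a nonnegative combination of exponentials, $F$ is convex, so the two conditions give $F<\lambda_1c_2$ on $[0,T]$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{appB}
\begin{proof}
Let $z(0)=0$. By Lemma \ref{subst}, estimate \eqref{main} holds with $a=0$ and $v=y$. With \eqref{eig}, it gives
\[
\lambda_1z(t)^TQz(t)+\int_0^t|y|^2\le(\mu e^{\beta\tau_d})^{N(T)}\gamma^2\int_0^T|\omega|^2,\qquad 0\le t\le T .
\]
Moreover, $(\mu e^{\beta\tau_d})^{N(T)}\le e^{\theta(N_0+T/\tau_a)}$. Keeping the first term on the left and using \eqref{adt2} proves (a). Keeping the second term at $t=T$ proves (b), since $\theta T/\tau_a\le\alpha T$ when $\tau_a\ge\theta/\alpha$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HM} J.~P. Hespanha and A.~S. Morse. Stability of switched systems with average dwell-time. In \emph{Proc. 38th IEEE Conference on Decision and Control}, pages 2655--2660, 1999.
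\bibitem{ZG} L.~Zhang and H.~Gao. Asynchronously switched control of switched linear systems with average dwell time. \emph{Automatica}, 46:953--958, 2010.
\bibitem{YZDB} S.~Yuan, L.~Zhang, B.~De Schutter, and S.~Baldi. A novel Lyapunov function for a non-weighted $L_2$ gain of asynchronously switched linear systems. \emph{Automatica}, 87:310--317, 2018.
\bibitem{HKH} R.~Hanus, M.~Kinnaert, and J.-L. Henrotte. Conditioning technique, a general anti-windup and bumpless transfer method. \emph{Automatica}, 23:729--739, 1987.
\bibitem{AAD} F.~Amato, M.~Ariola, and P.~Dorato. Finite-time control of linear systems subject to parametric uncertainties and disturbances. \emph{Automatica}, 37:1459--1463, 2001.
\bibitem{DLL} H.~Du, X.~Lin, and S.~Li. Finite-time boundedness and stabilization of switched linear systems. \emph{Kybernetika}, 46:870--889, 2010.
\bibitem{WXWYX} R.~Wang, J.~Xing, P.~Wang, Q.~Yang, and Z.~Xiang. $L_\infty$ control with finite-time stability for switched systems under asynchronous switching. \emph{Mathematical Problems in Engineering}, Article 929503, 2012.
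\bibitem{LWDF} M.-R. Liu, Z.~Wu, X.~Du, and Z.~Fei. Finite-time and bumpless transfer control of asynchronously switched systems: An output feedback control approach. arXiv:2407.18481, 2024.
\bibitem{OS} M.~C. de Oliveira and R.~E. Skelton. Stability tests for constrained linear systems. In \emph{Perspectives in Robust Control}, pages 241--257. Springer, 2001.
\bibitem{CPZ} X.-H. Chang, J.~H. Park, and J.~Zhou. Robust static output feedback $H_\infty$ control design for linear systems with polytopic uncertainties. \emph{Systems \& Control Letters}, 85:23--32, 2015.
\bibitem{W} J.~C. Willems. Dissipative dynamical systems, Part I: General theory. \emph{Archive for Rational Mechanics and Analysis}, 45:321--351, 1972.
\end{thebibliography}

\end{document}
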